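# A Counting Proof of the Tight Factor 2 for k-Level Incentivizing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A platform with a limited budget often posts one incentive for each level of task difficulty instead of paying each user her exact cost. Zhou, Wei, Wang and Yang showed that a suitable division of the budget retains half of the optimal utility, and that this factor cannot be improved. Their upper bound, like Singer's bound for one level, compares the median of a sorted list of costs with the costs above it. We give a three-sentence argument that needs neither sorting nor a median: one offer is made, and the users who accept and those who decline are bounded by the same number. The full k-level theorem follows, including its explicit condition on the budgets. We also replace the lower-bound construction by an integer example whose ratio is exactly 2.

**Index Terms**—Incentivizing mechanism, budget feasibility, posted price, approximation ratio, sharing economy

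## 1 Introduction

Sharing platforms pay their users for small tasks, such as returning a bicycle to an empty station. The effort depends on circumstances such as weather and distance, so it is natural to group tasks into $k$ levels and post one incentive per level. A common incentive overpays the users with low costs. The question is how many tasks are lost as a result.

Zhou et al. [1], [2] answered this by comparing OPT-FIX, which uses one incentive per level, with OPT-VAR, which pays users individually. Their main theorem [1, Theorem 2] gives a condition on the level budgets under which OPT-VAR $\le 2\cdot$OPT-FIX, and shows that the condition can always be met. A companion result [1, Theorem 3] shows that no smaller constant works.

The proof of the upper bound characterizes both optima through sorted lists, approximates a sum by the area under a curve, and reflects a rectangle about the midpoint. The lower bound is a proof by contradiction that balances spare and missing budgets across the levels. Neither apparatus is needed. This paper makes two contributions.

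- We prove the factor 2 by counting the responses to a single offer. The proof covers every $k$ and all nonnegative costs, and uses no earlier result. Ties, odd numbers of users and unused levels need no separate treatment.
- We prove tightness from the identity $q+q(q+1)=(q+1)^2-1$. The example attains the ratio 2 exactly, even against the best budget assignment, and its utility can be arbitrarily large.

The regret analysis of the CUE-UCB algorithm in [1] concerns a separate problem and is not treated here.

Section 2 compares our argument with earlier ones. Section 3 presents an example and the model. Section 4 contains the proofs, and Section 5 concludes.

## 2 Related Works

### 2.1 Incentivizing Mechanisms

In [3, Theorem 3.2], Singer proves the factor 2 for one level. His is the simplest earlier proof we know, and it is already short. It identifies the optimum with the $\ell$ cheapest users, selects the user in position $\lceil \ell/2\rceil$, bounds her cost by summing the upper half of the list, and compares that bound with the stopping rule of the mechanism. In [1], the authors apply a geometric form of this argument to each level. The idea of measuring each level's budget against what OPT-VAR spends there is theirs, and we keep it.

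Our Theorem 1 removes the greedy description of the optimum, the ordering of the users, the median and its rounding. Sorted costs occur below only because the budget condition of [1] is stated in terms of them.

In [3, Proposition 5.2], Singer also proves a lower bound of 2 for deterministic truthful mechanisms. In [4], the authors obtain the better ratio $e/(e-1)$ in large markets with a randomized mechanism. The tightness result in this paper is about fixed incentives.

### 2.2 Posted Prices

In [5] and [6], the authors post prices proportional to the budget divided by a target utility. Treating separately the users who accept such a price and those who reject it is a standard technique, and our bound on the second group is Markov's inequality. The closest earlier argument we know is in the proof of [3, Lemma 4.6]. There, the first user to fail a proportional-share test is used to bound the remaining value of a greedy solution, on the way to a larger constant for submodular utilities.

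We claim no novelty for these ingredients. Our point is that, with the target set one above the fixed-incentive optimum, the two counts follow directly from the definitions and are the entire proof of the sharp bound.

## 3 Preliminary

### 3.1 Motivation

Suppose a bike-sharing operator has 100 dollars, and the best fixed incentive recruits 9 riders. Consider an offer of 10 dollars. At most 9 riders accept it, or the operator could have recruited 10. Each rider who declines costs more than 10 dollars, so the budget covers at most 9 of those, even at their exact costs. No payment scheme therefore recruits more than 18 riders. The general proof is the same.

### 3.2 System Model

We use the model and notation of [1].

**Definition 1.** *k-level system. The users are partitioned into $k$ levels, and level $i$ contains $n_i$ users. Each user has a nonnegative cost and accepts an incentive exactly when it is at least her cost. Hiring a user means paying her an incentive that she accepts. The utility is the number of users hired.*

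We write $C_j^{(i)}$ for the $j$-th smallest cost in level $i$, and set $C_0^{(i)}=0$.

**Definition 2.** *Budget assignment. Given a total budget $B$, a budget assignment consists of amounts $B_1,\dots,B_k\ge 0$ with $\sum_i B_i\le B$.*

Two further assumptions are made in [1]: the levels are ordered by difficulty, and there are enough participants. In symbols,

$$C_j^{(i)}<C_j^{(i+1)}\qquad\text{and}\qquad n_i\ge B_i/C_1^{(i)},\tag{1}$$

where $j\ge1$ ranges over the positions present in both levels. Our upper bounds need neither assumption. Our examples satisfy both.

## 4 Mechanism and Analysis

**Definition 3.** *OPT-VAR. This strategy hires a largest set of users whose costs total at most $B$. Fix any such set. It contains $l_i^*$ users of level $i$, whose costs total $B_i^*$. Its utility is $l^*=\sum_i l_i^*$.*

**Definition 4.** *OPT-FIX. Given a budget assignment, let $l_i$ be the largest number of level-$i$ users that can be hired at one common incentive with total payment at most $B_i$. The utility of OPT-FIX is $l=\sum_i l_i$.*

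As in [1], the names of the strategies also denote their utilities, and the system need not hire every willing user. The smallest incentive acceptable to at least $m$ users of level $i$ is $C_m^{(i)}$, so Definition 4 can be restated as

$$l_i\ge m\iff B_i\ge m\,C_m^{(i)}\qquad(m=0,1,\dots,n_i).\tag{2}$$

We begin with an arbitrary budget assignment.

**Theorem 1.** *Any set of level-$i$ users whose costs total at most $B_i$ has at most $2l_i$ members.*

*Proof.* Offer each member the incentive $v=B_i/(l_i+1)$. At most $l_i$ of them accept, since otherwise $B_i$ would hire $l_i+1$ users at the common incentive $v$. At most $l_i$ of them decline, since otherwise their costs would total more than $(l_i+1)v=B_i$. □

The main theorem follows.

**Theorem 2** ([1, Theorem 2])**.** *Let $h_i=\lceil l_i^*/2\rceil$. In every $k$-level system, OPT-VAR $\le 2\cdot$OPT-FIX under each budget assignment satisfying*

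$$B_i\ge h_i\,C_{h_i}^{(i)}\qquad\text{for all } i.\tag{3}$$

*Such an assignment always exists; $B_i=B_i^*$ is one.*

*Proof.* By (2), condition (3) says exactly that $l_i^*\le 2l_i$ for all $i$. Summing gives $l^*\le 2l$. The amounts $B_i=B_i^*$ total at most $B$, and they give $l_i^*\le 2l_i$ by Theorem 1. □

In particular, the smaller amounts $B_i=h_iC_{h_i}^{(i)}$, from which Algorithm 1 of [1] forms its budgets, also total at most $B$.

Condition (3) is written in [1] with $l_i^*/2$, which is not an index when $l_i^*$ is odd. It must be rounded up: if OPT-VAR hires just one user, the cheapest, then any budget below her cost hires nobody.

We next show that both counts in Theorem 1 can be attained at once.

**Theorem 3.** *For all integers $k,q\ge1$ and every $B>0$, there is a $k$-level system in which OPT-VAR $=2q$, while every budget assignment satisfies (1) and gives OPT-FIX $\le q$. In particular, OPT-VAR $>(2-\epsilon)\cdot$OPT-FIX for every $\epsilon>0$, which is [1, Theorem 3].*

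*Proof.* Choose the unit of money so that

$$B=q+q(q+1)=(q+1)^2-1,$$

and put at least $B$ users in each level. In level 1, let $q$ users cost $1$ and the others cost $q+1$. In each level $i\ge2$, let every user cost $B+i$. Then (1) holds, and only users of level 1 are affordable.

The $2q$ cheapest users cost exactly $B$, so OPT-VAR $=2q$. Hiring more than $q$ users at a common incentive costs at least $(q+1)^2>B$, so OPT-FIX $\le q$. □

For $q=1$, the example is a budget of $3$ and level-1 costs $1,2,2$.

**Remark (the factor $2k$).** A weaker bound, OPT-VAR $\le2k\cdot$OPT-FIX, is stated in [1, Theorem 1] for arbitrary budget assignments. It is not needed above, but the same count clarifies its scope.

1. If OPT-VAR must obey the same assignment as OPT-FIX, summing Theorem 1 over the levels improves $2k$ to $2$. If OPT-FIX may choose its assignment, Theorem 2 does the same.
2. If an arbitrary assignment is imposed on OPT-FIX alone, the bound is false. Take $k=2$ and $B=9$, with nine users of cost $1$ in level 1 and nine users of cost $8$ in level 2. The assignment $(1,8)$ gives $l=2$, whereas $l^*=9>2kl$.
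3. If the equal assignment $B_i=B/k$ is imposed on OPT-FIX alone, the bound holds whenever $l\ge1$. Offer $B/(k(l+1))$ to every user hired by OPT-VAR. This is at most $B_i/(l_i+1)$, so at most $l_i$ accept in level $i$. Fewer than $k(l+1)$ decline in all, since their costs total at most $B$. Hence $l^*\le(k+1)l+k-1\le2kl$.

## 5 Conclusion

The factor 2 between varied and fixed incentives comes from the two possible responses to an offer. At the incentive $B_i/(l_i+1)$, the optimality of $l_i$ limits the users who accept, and the budget limits the users who decline. This proves the k-level theorem of Zhou et al., and an example that reaches both limits shows that the factor is exact.
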